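# Critical Decay Exponents 7/12 and 2/3 for Randomly Signed Errors in an Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ungchittrakool and Artsawang proved that their inertial Krasnosel'skiĭ–Mann and Ishikawa-type scheme converges strongly for every nonexpansive mapping with a fixed point, provided that the errors are absolutely summable. We determine how far cancellation can relax this hypothesis for errors $\pm k^{-a}e$, where $e\ne0$ is a fixed vector and the signs are independent and fair. We keep their other hypotheses and assume, as in their examples, that $1-\rho_k$ and $t_k-t$ are $O(1/k)$, where $\rho_k$ is the shrinking factor and $t_k$ is the outer relaxation parameter. For $0<t<1$ the critical exponent is $a=7/12$, and for $t=0$ it is $a=2/3$. Above it, almost every sign sequence gives strong convergence for all such mappings simultaneously. Below it, in infinite dimensions, almost every sign sequence admits such a mapping with unbounded iterates. For the three-operator splitting version of the scheme, the critical exponent is $7/12$ for every $t\in[0,1)$. The endpoints are left open.

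2020 *Mathematics Subject Classification.* 47H09, 47J25, 47H05, 60F15.

*Key words and phrases.* Krasnosel'skiĭ–Mann algorithm; Ishikawa iteration; nonsummable errors; random signs; monotone inclusion problem.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity $I$. For $T:H\to H$ and $t\in[0,1]$, put $T_t:=(1-t)I+tT$. The classes of mappings used below are described by the inequality
$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in H.\tag{1.1}$$

(i) $T$ is *nonexpansive* if (1.1) holds with $\kappa=0$.

(ii) $T$ is *averaged* if (1.1) holds with some $\kappa>0$.

(iii) $T$ is *firmly nonexpansive* if (1.1) holds with $\kappa=1$.

**Fixed Point Problem.** Given a nonexpansive $T$, one seeks a point of $F(T):=\{x\in H:Tx=x\}$.

Halpern [11] obtained strong convergence to such a point by pulling the iterates towards an anchor. Boţ, Csetnek and Meier [4] did so by inserting a shrinking factor in the Krasnosel'skiĭ–Mann iteration. In 2025, Ungchittrakool and Artsawang [17] combined this factor with inertia, a second evaluation of $T$ and errors $\varepsilon_k$:
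$$\begin{cases}w_k=u_k+\theta_k(u_k-u_{k-1}),\\ v_k=T_{s_k}w_k,\\ u_{k+1}=T_{t_k}(\rho_kv_k)+\varepsilon_k,\qquad k\ge1.\end{cases}\tag{1.2}$$
Under conditions recalled in Section 2, they proved that $(u_k)$ converges strongly to the fixed point of least norm, $P_{F(T)}(0)$. Their hypothesis on the errors is $\sum_k\|\varepsilon_k\|<\infty$, and their example is a sequence of multiples of one vector. This hypothesis does not involve $T$, so an error sequence that satisfies it is harmless for all mappings at once. We ask how far such a guarantee extends when the errors can cancel.

Summable errors are classical in the proximal point method [14]. For anchored proximal methods, Boikanyo and Moroşanu [3] admitted errors whose norms are negligible relative to the anchoring weights. Later perturbation results, such as [8, 12], also work with hypotheses on the size of the errors. Cancellation is exploited in the stochastic theory, for example by Bravo and Cominetti [6]. There the mapping is fixed before the noise is drawn, and the exceptional null set depends on it. For (1.2) with $\varepsilon_k=\pm k^{-a}e$, that approach applies whenever $a>1/2$ (Remark 3.2).

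For *linear* contractions, bounds that hold for all operators at once follow from the Salem–Zygmund estimate [16] for random trigonometric polynomials. Boukhari and Weber [5] use estimates of this kind for weighted series of contractions. This line of work is the closest in aim to ours, but its spectral argument is not available for nonlinear mappings.

The contribution of this paper is the critical exponent in the nonlinear case. Let $\varepsilon_k=\pm k^{-a}e$ with $e\neq0$ and independent fair signs. Retain the other hypotheses of [17], and suppose that $1-\rho_k$ and $|t_k-t|$ have bounded sums over dyadic blocks, where $t=\lim t_k$. The following statements then hold almost surely, the last column in infinite dimensions.

| Mappings with a fixed point | Convergence for all mappings | Unbounded iterates for some mapping |
|---|---|---|
| nonexpansive, $0<t<1$ | $a>7/12$ | $0<a<7/12$ |
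| nonexpansive, $t=0$ | $a>2/3$ | $0<a<2/3$ |
| averaged, $0\le t<1$ | $a>7/12$ | $0<a<7/12$ |

Thus the requirement $a>1$ of [17] can be relaxed by a power of $k$, but not as far as the martingale range $a>1/2$. We know of no earlier determination of these exponents.

Two classical ideas enter the proofs. The first, from the nonlinear ergodic theory of Baillon [1] and Bruck [7], is that a nonexpansive mapping acts almost isometrically along a bounded orbit. The second, used by Genel and Lindenstrauss [10], is to define a counterexample on one orbit and extend it by Kirszbraun's theorem.

Section 2 lists the quoted results. Section 3 proves the convergence theorem and constructs the counterexamples. Section 4 treats monotone inclusions, and Section 5 concludes.

## 2. Preliminaries

The conditions of [17] on $s_k,t_k\in[0,1)$ and $\rho_k\in[0,1]$ are:

(C1) $\sum_k(1-s_k)<\infty$;

(C2) $\sum_k|t_k-t_{k-1}|<\infty$ and $t:=\lim_kt_k<1$;

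(C3) $\rho_k\to1$, $\sum_k(1-\rho_k)=\infty$ and $\sum_k|\rho_k-\rho_{k-1}|<\infty$.

A sequence generated by (1.2) from arbitrary $u_0,u_1\in H$ will be called an *admissible run* if $0\le\theta_k\le\theta<1$ and the numbers $\iota_k:=\theta_k\|u_k-u_{k-1}\|$ are summable.

**Proposition 2.1** ([17, Theorem 3.1]). *Let $T$ be nonexpansive with $F(T)\ne\emptyset$. If (C1)–(C3) hold and $\sum_k\|\varepsilon_k\|<\infty$, then every admissible run converges strongly to $P_{F(T)}(0)$.*

**Lemma 2.1** ([18, Lemma 2.5]). *Let $c_k\ge0$ satisfy $c_{k+1}\le\rho_kc_k+(1-\rho_k)\lambda_k+\iota_k$. Suppose that $\rho_k\in[0,1]$, $\sum_k(1-\rho_k)=\infty$, $\limsup_k\lambda_k\le0$, and that $\iota_k\ge0$ is summable. Then $c_k\to0$.*

**Lemma 2.2** (Kirszbraun–Valentine; see [2]). *A nonexpansive mapping from a nonempty subset of $H$ into $H$ has a nonexpansive extension to $H$. The same holds for firmly nonexpansive mappings.*

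The second assertion is the first one applied to $2T-I$.

**Lemma 2.3** (Hoeffding and Hanson–Wright inequalities; see [15] for the latter). *Let $\zeta=(\zeta_i)$ be a finite family of independent real random variables with mean zero and $|\zeta_i|\le1$. There is an absolute constant $c>0$ such that, for every real vector $b$, every real matrix $M$ and every $r\ge1$,*
$$\mathbb P\big(|b^\top\zeta|>r\|b\|_2\big)\le2\exp(-cr),\qquad \mathbb P\big(|\zeta^\top M\zeta-\mathbb E\,\zeta^\top M\zeta|>r\|M\|_{\rm HS}\big)\le2\exp(-cr).$$

Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Below, $N\ge3$ is an integer and $L:=\log N$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of $N$ and of all running indices, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## 3. Main Results

We add one condition to those of [17].

**Assumption 1.** *Conditions (C1)–(C3) hold, and*
$$\sup_N\sum_{k=N}^{2N}\big(1-\rho_k+|t_k-t|\big)<\infty.$$

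**Remark 3.1.** The added condition holds when $1-\rho_k$ and $t_k-t$ are $O(1/k)$. Both parameter choices of [17] satisfy it. They are $t_k=\frac13+\frac1{k+1}$, $\rho_k=1-\frac1{k+2}$ in the example, and $t_k=0.97+\frac1{(k+100)^2}$, $\rho_k=1-\frac1{10k+1}$ in the experiments.

We first compare (1.2) with the iteration of the single nonexpansive mapping $S:=T_t\circ T$. Put $S_kx:=T_{t_k}(\rho_kT_{s_k}x)$. Then $S_k$ is $\rho_k$-Lipschitz and $u_{k+1}=S_kw_k+\varepsilon_k$.

**Lemma 3.1.** *Let $T$ be nonexpansive and $p\in F(T)$. Every admissible run satisfies $u_{k+1}=Su_k+\varepsilon_k+\delta_k$, where*
$$\|\delta_k\|\le\iota_k+\big((1-s_k)+(1-\rho_k)+|t_k-t|\big)\big(\|p\|+2\|u_k-p\|\big).$$

*Proof.* We have $\|S_kw_k-S_ku_k\|\le\iota_k$. Moreover, for every $x$,
$$\|S_kx-Sx\|\le(1-\rho_k)\|T_{s_k}x\|+(1-s_k)\|x-Tx\|+|t_k-t|\,\|Tx-T^2x\|.$$
Each of the three norms on the right is at most $\|p\|+2\|x-p\|$. □

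Next we isolate the properties of the noise that are needed for convergence. Let $b_P$ be the sequence on $\mathbb Z$ equal to $1/P$ on $\{0,\dots,P-1\}$ and to zero elsewhere. For $P\in\{1,2,4,\dots\}$ with $P\le\sqrt N$, the *filters of scale $P$* are $b_P$ and $b_P-b_{2P}$. Both are supported in $\{0,\dots,2P-1\}$ and bounded in modulus by $1/P$.

Let $\zeta:\mathbb Z\to[-1,1]$ be supported in an interval of at most $N$ integers. We call $\zeta$ *$N$-regular* if the following hold for every filter $\phi$, where $P$ is its scale and $c:=\phi*\zeta$.

(R1) $\big|\sum_j\zeta_j\exp(\mathrm ij\omega)\big|\le L^2\sqrt N$ for all $\omega\in\mathbb R$.

(R2) $|c_i|\le L^2P^{-1/2}$ for all $i$.

(R3) $\big|\sum_ic_{i-r}\zeta_i\big|\le N|\phi_{-r}|+L^2\sqrt{N/P}$ for all $r$.

(R4) $\big|\sum_{r\in J}c_rc_{r+h}\big|\le L^2\sqrt{m/P}$ for all integers $h,m$ with $|h|\ge2P$ and $P\le m\le N$, and all intervals $J$ of at most $m$ integers.

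**Lemma 3.2.** *Let the $\zeta_i$ be independent, with mean zero and $|\zeta_i|\le1$, and let them vanish outside a given interval of at most $N$ integers. Then $\zeta$ is $N$-regular except with probability at most $C\exp(-c'L^2)$, where $C,c'>0$ are absolute constants.*

*Proof.* We may assume that $N$ is large. We apply Lemma 2.3 with a threshold of order $L^2$, and take a union bound over a number of events that is polynomial in $N$.

For (R1), treat the real and imaginary parts at $N^2$ equally spaced points of $[0,2\pi)$. The modulus of the sum is $N^2$-Lipschitz in $\omega$, so this suffices. For (R2), use $\|\phi\|_2^2\le2/P$.

The sum in (R3) is $\sum_{i,l}\phi_{i-r-l}\zeta_i\zeta_l$. Its mean has modulus at most $N|\phi_{-r}|$, and its matrix has squared Hilbert–Schmidt norm at most $2N/P$.

The sum in (R4) has the matrix $M_{ll'}=\sum_{r\in J}\phi_{r-l}\phi_{r+h-l'}$. Its diagonal vanishes because $|h|\ge2P$, so the mean is zero. There are at most $3m\cdot4P$ nonzero entries, each of modulus at most $2/P$. Hence $\|M\|_{\rm HS}^2\le48m/P$. □

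The next lemma is deterministic. It bounds the correlation of a regular sequence with any perturbed orbit, including an orbit driven by that same sequence.

**Lemma 3.3.** *Let $t\in[0,1)$, let $T$ be nonexpansive with $T0=0$, and let $S=T_t\circ T$. Take $\gamma=2/3$; if $t>0$ or $T$ is averaged, one may instead take $\gamma=7/12$. Let $\zeta$ be $N$-regular and supported in $[n_0,n_1)$, where $1\le n_1-n_0\le N$. Suppose that $x_{n_0},\dots,x_{n_1}$ lie in the closed unit ball and*
$$x_{i+1}=Sx_i+\zeta_if+\delta_i\quad(n_0\le i<n_1),\qquad\|f\|\le N^{-\gamma}L^{-3},\qquad\sum_i\|\delta_i\|\le B.$$
*Then*
$$\Big\|\sum_i\zeta_ix_{i+1}\Big\|\le CN^\gamma L^3,$$
*where $C$ depends only on $t$, on $B$ and, if averagedness is used, on $\kappa$.*

*Proof.* Set $x_i=0$ outside $[n_0,n_1]$, and define $\delta_i$ by the recursion for all $i\in\mathbb Z$. This increases $\sum\|\delta_i\|$ by at most $2$. Put
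$$y_i:=Sx_i,\qquad g_i:=x_{i+1}-y_i=\zeta_if+\delta_i,\qquad z_r:=\sum_i\zeta_{i-r}x_i,$$
and let $Z:=\max_r\|z_r\|$ and $\Lambda:=1+\|f\|Z$. Since $\|f\|\sqrt N\le1$, we have $\sum\|g_i\|^2\lesssim1$. The vector to be estimated is $z_1$, so it suffices to bound $Z$.

*Step 1: $S$ almost preserves inner products on the orbit.* Let $K_{ij}:=\langle x_i,x_j\rangle-\langle y_i,y_j\rangle$. A shift of the summation index gives, for every $h$,
$$\begin{aligned}\sum_iK_{i,i+h}&=\sum_i\big(\langle g_i,x_{i+h+1}\rangle+\langle g_{i+h},x_{i+1}\rangle-\langle g_i,g_{i+h}\rangle\big)\\&=\langle f,z_{1+h}+z_{1-h}\rangle+O(1)=O(\Lambda).\end{aligned}$$
Since $S$ is nonexpansive and $S0=0$, we have $K_{ii}\ge0$ and $2K_{ij}\le K_{ii}+K_{jj}$. These imply $|K_{ij}|\le K_{ii}+K_{jj}-K_{ij}$. Therefore
$$\sum_i|K_{i,i+h}|\lesssim\Lambda\qquad\text{for every }h\in\mathbb Z.\tag{3.1}$$

If $t>0$ or $T$ is averaged, we also have
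$$\sum_i\|x_{i+1}-x_i\|^2\lesssim\Lambda.\tag{3.2}$$
Indeed, $\|x_{i+1}-x_i\|\le2\|x_i-Tx_i\|+\|g_i\|$. If $T$ is averaged, then $\kappa\|x_i-Tx_i\|^2\le K_{ii}$, and (3.2) follows from (3.1). If $t>0$, put $\varrho_i:=\|Tx_i-T^2x_i\|$. The identity
$$\|y_i\|^2=(1-t)\|Tx_i\|^2+t\|T^2x_i\|^2-t(1-t)\varrho_i^2$$
gives $t(1-t)\varrho_i^2\le K_{ii}$. Also $\|y_i-Ty_i\|\le\|y_i-T^2x_i\|+\|Tx_i-y_i\|=\varrho_i$. Thus $\|x_{i+1}-Tx_{i+1}\|\le\varrho_i+2\|g_i\|$, and (3.2) follows again.

*Step 2: an estimate at one scale.* Fix a filter $\phi$ of scale $P$ and an integer $m\in[P,N]$, and let $c=\phi*\zeta$. Define
$$x_i^\phi:=\sum_l\phi_lx_{i+l},\qquad z_r^\phi:=\sum_ic_{i-r}x_i=\sum_i\zeta_{i-r}x_i^\phi,$$
and put $E_\phi:=\sum_i\|x_i^\phi\|^2$ and $Z_\phi:=\max_r\|z_r^\phi\|$. By (R1) and Plancherel's theorem, $\sum_r\|z_r^\phi\|^2\le L^4NE_\phi$. If $Z_\phi$ is attained at $r_0$, there is therefore $r_1\in(r_0,r_0+m]$ with
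$$\|z_{r_1}^\phi\|^2\le L^4NE_\phi/m.$$

Let $J=[r_0,r_1)$ and $g_r^\phi:=\sum_ic_{i-r}g_i$. By (R2), (R3) and $\|f\|\sqrt N\le1$,
$$Y:=\sum_{r\in J}\|g_r^\phi\|\lesssim\sqrt N+L^2mP^{-1/2}.$$
Since $\sum_ic_{i-r}y_i=z_{r+1}^\phi-g_r^\phi$, we have
$$\|z_r^\phi\|^2=\sum_{i,j}c_{i-r}c_{j-r}K_{ij}+\|z_{r+1}^\phi-g_r^\phi\|^2.$$
Summation over $r\in J$ yields
$$Z_\phi^2\le\|z_{r_1}^\phi\|^2+\sum_{i,j}|K_{ij}|\,\Big|\sum_{r\in J}c_{i-r}c_{j-r}\Big|+2Z_\phi Y+Y^2.$$

We estimate the double sum along diagonals, using (3.1). By (R2), the diagonals with $|i-j|<2P$ contribute $O(\Lambda L^4m)$. There are at most $2N$ other nonzero diagonals, and by (R4) they contribute $O(\Lambda L^2N\sqrt{m/P})$. As $m\le N\sqrt{m/P}$, we obtain
$$Z_\phi\lesssim L^2\Big[(NE_\phi/m)^{1/2}+(\Lambda N)^{1/2}(m/P)^{1/4}+mP^{-1/2}\Big].\tag{3.3}$$

*Step 3: choice of scales.* For $\gamma=2/3$, take $\phi=b_1$ and $m=\lceil N^{2/3}\rceil$. Then $Z_\phi=Z$ and $E_\phi\le N+1$, so $Z\lesssim L^2\Lambda^{1/2}N^{2/3}$.

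For $\gamma=7/12$, let $P_*$ be the largest power of two not exceeding $\sqrt N$, and write
$$b_1=b_{P_*}+\sum_{P<P_*}(b_P-b_{2P}).$$
Then $Z$ is at most the sum of $Z_\phi$ over these $O(L)$ filters. Each of them satisfies $E_\phi\lesssim P^2\Lambda$. For $b_{P_*}$ this follows from $E_\phi\le N+1$. For $b_P-b_{2P}$ it follows from (3.2) and
$$x_i^\phi=\frac1{2P}\sum_{l=0}^{P-1}(x_{i+l}-x_{i+l+P}).$$
With $m=\lceil PN^{1/3}\rceil$, every term in the bracket of (3.3) is $O(\Lambda^{1/2}N^{7/12})$.

In both cases $Z\lesssim L^3\Lambda^{1/2}N^\gamma$. The bound on $\|f\|$ now gives $\Lambda\le1+C\Lambda^{1/2}$. Hence $\Lambda\lesssim1$ and $Z\lesssim L^3N^\gamma$. □

**Theorem 3.1.** *Let $\xi_1,\xi_2,\dots$ be independent real random variables with mean zero and $|\xi_k|\le k^{-a}$. There is an event of probability one on which the following holds for every real Hilbert space $H$, every $e\in H$, every nonexpansive $T:H\to H$ with $F(T)\ne\emptyset$, and all parameters satisfying Assumption 1. If either*

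(1) *$a>2/3$, or*

(2) *$a>7/12$, and $t>0$ or $T$ is averaged,*

*then every admissible run of (1.2) with $\varepsilon_k=\xi_ke$ converges strongly to $P_{F(T)}(0)$.*

*Proof.* In this proof $N$ ranges over powers of two. By Lemma 3.2 and the Borel–Cantelli lemma, almost surely all the sequences
$$\zeta_i=N^a\xi_i\mathbf 1_{[N,n)}(i),\qquad N<n\le2N,$$
are $N$-regular for all large $N$. This event depends only on $(\xi_k)$. Fix an outcome in it, and let $\gamma=2/3$ in case (1) and $\gamma=7/12$ in case (2).

Let $(u_k^\circ)$ be a run with the same $s_k,t_k,\rho_k$, but without inertia or errors. By Proposition 2.1, $u_k^\circ\to p:=P_{F(T)}(0)$. Put $d_k:=u_k-u_k^\circ$. Since $\|d_{k+1}-\varepsilon_k\|\le\rho_k\|d_k\|+\iota_k$, we have
$$\|d_{k+1}\|^2\le\rho_k\|d_k\|^2+\Gamma_k,\qquad\Gamma_k:=2\iota_k\|d_k\|+\iota_k^2+2\xi_k\langle e,d_{k+1}\rangle.\tag{3.4}$$

Let $D_N:=\max_{N\le k\le2N}\|d_k\|$ and $R_N:=1+D_N+\sup_k\|u_k^\circ-p\|$. We apply Lemma 3.3 on $[N,n]$, with the mapping $x\mapsto(T(p+R_Nx)-p)/R_N$, to two sequences:

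- $(u_i-p)/R_N$, with $f=N^{-a}e/R_N$;
- $(u_i^\circ-p)/R_N$, with $f=0$.

By Lemma 3.1 and Assumption 1, $B$ can be chosen independently of $N$ and $n$. The condition on $f$ holds for large $N$ because $a>\gamma$. Subtracting the two sums gives
$$\Big\|\sum_{k=N}^{n-1}\xi_kd_{k+1}\Big\|\lesssim N^{\gamma-a}L^3R_N.$$
Since $(\iota_k)$ is summable, there are numbers $\mu_N\ge0$, summable over the powers of two, such that for large $N$
$$\max_{N<n\le2N}\Big|\sum_{k=N}^{n-1}\Gamma_k\Big|\le\mu_N(1+D_N^2).\tag{3.5}$$

By (3.4) and (3.5),
$$(1-\mu_N)(1+D_N^2)\le1+\|d_N\|^2\le1+D_{N/2}^2.$$
Hence $(D_N)$ is bounded, and (3.5) shows that the series $\sum_k\Gamma_k$ converges. Let $\Theta_k:=\sum_{j\ge k}\Gamma_j$ and $c_k:=\max\{0,\|d_k\|^2+\Theta_k\}$. Then $\Theta_k\to0$, and (3.4) gives
$$c_{k+1}\le\rho_kc_k+(1-\rho_k)|\Theta_k|.$$
By Lemma 2.1, $c_k\to0$. Thus $d_k\to0$ and $u_k\to p$. □

We now show that neither exponent can be lowered. In the construction, the state is a signal that travels to the right through a tent-shaped window. The signal carries an amplified copy of the errors, timed so that each error meets its copy at the top of the tent. It is therefore slightly stronger on the falling side than on the rising side. This makes the motion norm-decreasing on the orbit, and the surplus allows a steady drift in one further coordinate.

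**Lemma 3.4.** *Fix one of the following two cases:*

(A) *$t\in[0,1)$, $\gamma=7/12$ and $\kappa=1$;*

(B) *$t=0$, $\gamma=2/3$ and $\kappa=0$.*

*Let $\zeta_l=\pm\sigma_l$ for $-N\le l\le4N$, with independent fair signs and deterministic $1\ge\sigma_{-N}\ge\dots\ge\sigma_{4N}\ge1/6$. With probability tending to one as $N\to\infty$, there exist a finite-dimensional Hilbert space $X$, a unit vector $f\in X$, a mapping $T:X\to X$ satisfying (1.1) and $T0=0$, and points $x_0,\dots,x_N\in X$ such that*
$$x_{i+1}=T_t(Tx_i)+\zeta_if\quad(0\le i<N),\qquad\|x_N\|-\|x_0\|\ge N^\gamma L^{-2}.$$

*Proof.* Constants may depend on $t$, and $N$ is large. Let $P=\sqrt N\,L$ in case (A) and $P=1$ in case (B), and put
$$m:=\lceil N^{2/3}P^{1/3}\rceil,\qquad G:=(N/P)^{1/3}L^{-2}.$$
Then $P=o(m)$, $m=o(N)$, $L^2=o(G)$, and
$$\frac{tN}{P^2}\le L^{-2},\qquad G\sqrt{P/m}\le L^{-2},\qquad\frac{P^{3/2}}m\le L^{-2},\qquad Gm\le2NL^{-2}.\tag{3.6}$$

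*Step 1: the signal.* In the real space $L^2(\mathbb R)$, write $(\tau_sg)(y)=g(y-s)$. Put
$$b:=\frac1{1+t},\qquad U:=\tau_b,\qquad A:=(1-t)U+tU^2.$$
The operator $A^n$ is an average of translations $\tau_s$, where $s\in[n/2,2n]$ has mean $n$ and variance at most $tn$. Taylor's formula gives
$$\|A^ng-\tau_ng\|\le tn\|g''\|\tag{3.7}$$
for smooth compactly supported $g$.

Fix $\psi\in C_c^\infty(0,1)$ of norm one, and let $V(y):=P^{-1/2}\psi(y/P)$. For $0\le i\le N$, define
$$q_i:=\sum_{l=-N}^{4N}\zeta_l\big(GA^i\tau_{-l-1}V+\mathbf 1_{\{l<i\}}A^{i-l-1}V\big).$$
Then
$$q_{i+1}=Aq_i+\zeta_iV.\tag{3.8}$$

*Step 2: the window.* Let $W(y):=\max\{0,1-|y|/m\}^{1/2}$ and $\chi_0:=\mathbf 1_{[0,m)}-\mathbf 1_{[-m,0)}$. Put
$$\chi(y):=\frac1b\int_0^b\chi_0(y+s)\,ds,\qquad Q(g,\tilde g):=\int\chi g\tilde g,\qquad Q(g):=Q(g,g).$$
Since $W(y)^2-W(y+b)^2=(b/m)\chi(y)$, we have
$$\|Wg\|^2-\|WUg\|^2=\frac bmQ(g).\tag{3.9}$$
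The function $\chi$ is bounded in modulus by $1$ and supported in $[-m-1,m]$. It is nonnegative on $[0,\infty)$ and equals $1$ on $[0,m-1]$. Moreover,
$$\sum_l\sigma_l^2\chi(y-l-1)\ge0\qquad(0\le y\le3N).\tag{3.10}$$
Indeed, for $y'\in[-1,3N]$, the sum $\sum_l\sigma_l^2\chi_0(y'-l)$ consists of $m$ consecutive terms of the nonincreasing sequence $(\sigma_l^2)$ minus the next $m$ terms.

*Step 3: the inequalities to be verified.* Let $\nu,\nu'$ range over $\{0,1\}$ if $t>0$, and over $\{0\}$ if $t=0$. We consider two kinds of functions $\Delta$, with associated data $j,h,d,D,D_0$.

- *Points:* $\Delta=U^\nu q_i$. Put $j=i$, $h=0$, $d=1$ and $D=D_0=U^\nu$.
- *Differences:* $\Delta=U^\nu q_i-U^{\nu'}q_j$, where $h:=i-j\ge0$ and $(i,\nu)\ne(j,\nu')$. Put
$$d=\min\{1,(h+1)/P\},\qquad D=U^\nu A^h-U^{\nu'},\qquad D_0=U^\nu\tau_h-U^{\nu'}.$$

We claim that there is $c_0>0$ such that, with probability tending to one, all these functions satisfy
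$$\|W\Delta\|^2-\|WU\Delta\|^2-\kappa\|W(I-U)\Delta\|^2\ge c_0Gd^2.\tag{3.11}$$

For either kind, $\Delta=\sum_l\zeta_l(G\alpha_l+\beta_l)$, where
$$\alpha_l:=\tau_{-l-1}A^jDV,\qquad\beta_l:=\begin{cases}A^{j-l-1}DV,&l<j,\\ A^{i-l-1}U^\nu V,&j\le l<i,\\0,&l\ge i.\end{cases}$$
Each $\beta_l$ is supported in $[0,\infty)$. It vanishes on $(-\infty,m]$ when the displayed exponent of $A$ is at least $2m$.

For a difference, $D$ is an average of operators $\tau_s-\tau_{s'}$ with $|s-s'|\le2(h+1)$. Consequently, for both kinds,
$$\|DV^{(r)}\|\lesssim dP^{-r}\quad(r=0,1,2),\qquad\sup_y\sum_{l\in\mathbb Z}|DV(y+l)|\lesssim d\sqrt P.\tag{3.12}$$
The two translations in a difference $D_0$ are a distance $|h+(\nu-\nu')b|\asymp h+1$ apart; here we use $b<1$ when $t>0$. Hence $\|D_0V\|\asymp d$. If the two translates of $V$ overlap, they are both supported in $[0,2P+1]$. If they do not, $U^{\nu'}V$ is still supported there. Thus, for both kinds,
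$$\int_0^{2P+1}(D_0V)^2\gtrsim d^2.\tag{3.13}$$
Finally, (3.6), (3.7), (3.12) and $h\le Nd$ give, for $0\le n\le N$,
$$\|A^nDV-\tau_nD_0V\|\lesssim dL^{-2},\qquad\|A^nV-\tau_nV\|\lesssim L^{-2}.\tag{3.14}$$

Write $\alpha=\sum_l\zeta_l\alpha_l$ and $\beta=\sum_l\zeta_l\beta_l$. Since $\beta$ is supported in $[0,\infty)$, we have $Q(\beta)\ge0$. Therefore
$$Q(\Delta)\ge\mathcal Q:=G^2Q(\alpha)+2GQ(\alpha,\beta).$$

*Step 4: the mean of $\mathcal Q$.* The function $A^jDV$ is supported in $[0,3N]$. By (3.10),
$$\mathbb E\,Q(\alpha)=\int(A^jDV)(y)^2\sum_l\sigma_l^2\chi(y-l-1)\,dy\ge0.$$
We split $\mathbb E\,Q(\alpha,\beta)=\sum_l\sigma_l^2Q(\alpha_l,\beta_l)$ into two ranges.

For $l<j$, put $n=j-l-1$. Only $n<2m$ contributes, and (3.14) gives
$$Q(\alpha_l,\beta_l)=Q(\tau_nD_0V)+O(d^2L^{-2}).$$
The main term is nonnegative. By (3.13), it is $\gtrsim d^2$ for $0\le n\le m/2$, and all these values of $n$ occur. This range therefore contributes $\gtrsim md^2$.

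For $j\le l<i$, put $n=i-l-1$. At most $\min\{h,2m\}\lesssim md$ indices contribute. With $V_1=\tau_nU^\nu V$ and $V_2=\tau_{j-l-1}U^{\nu'}V$, (3.14) gives
$$Q(\alpha_l,\beta_l)=Q(V_1-V_2,V_1)+O(dL^{-2}).$$
If $n\le m-P-2$, the main term equals $1-\langle V_2,V_1\rangle\ge0$. If $n\ge m$, it is zero. The remaining $O(P)$ main terms are $O(1)$ each, and they occur only when $h\ge m-P-2$, which forces $d=1$. This range therefore contributes at least $-C(mL^{-2}+P)d^2$.

Altogether,
$$\mathbb E\,\mathcal Q\gtrsim Gmd^2.\tag{3.15}$$

*Step 5: concentration.* Let $F_\alpha$ and $F_\beta$ send a real vector $(c_l)$ to the restrictions of $\sum c_l\alpha_l$ and $\sum c_l\beta_l$ to $[-m-1,m]$. The last bound in (3.12) passes to $A^jDV$, and integrating it over $[0,1]$ gives the same bound for $\|A^jDV\|_{L^1}$. Schur's test then yields $\|F_\alpha\|_{\rm op}\lesssim d\sqrt P$. Summing the squared norms of the columns gives
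$$\|F_\alpha\|_{\rm HS}^2\lesssim md^2,\qquad\|F_\beta\|_{\rm HS}^2\lesssim md^2+\min\{h,2m\}\lesssim(m+P^2)d^2.\tag{3.16}$$

The quadratic form $\mathcal Q$ in $\zeta$ has the matrix $G^2F_\alpha^*\chi F_\alpha+2GF_\alpha^*\chi F_\beta$. By (3.6), its Hilbert–Schmidt norm is
$$\lesssim G^2d^2\sqrt{Pm}+Gd^2\sqrt{P(m+P^2)}\lesssim Gmd^2L^{-2}.$$
Lemma 2.3 and (3.15) show that $Q(\Delta)\gtrsim Gmd^2$, except with probability at most $2\exp(-cL^2)$.

In case (A) we must also bound $\|W(I-U)\Delta\|^2$, which is a positive semidefinite form in $\zeta$. We have $\|(I-U)DV\|\lesssim d/P$ and $\|(I-U)V\|\lesssim1/P$. The computation of (3.16), with $(I-U)V$ in place of $V$, shows that the trace of this form is
$$\lesssim P^{-2}(G^2m+m+P^2)d^2\lesssim(GL^{-4}+1)d^2.$$
Its mean and its Hilbert–Schmidt norm are both at most its trace. By Lemma 2.3, the form is $O((GL^{-2}+L^2)d^2)=o(Gd^2)$, except with probability at most $2\exp(-cL^2)$.

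There are $O(N^2)$ functions $\Delta$. A union bound and (3.9) now prove (3.11).

For $\Delta=q_0$ we have $h=0$, so (3.16) gives $\mathbb E\|Wq_0\|^2\lesssim G^2m$. By Markov's inequality and (3.6), with probability tending to one we also have
$$\|Wq_0\|^2\le G^2mL\le2GN/L.\tag{3.17}$$

*Step 6: the mapping.* Assume (3.11) and (3.17), and define $r>0$ by $(4N+4)r^2=c_0G$. In $\mathbb R\oplus L^2(\mathbb R)$, put $f_0:=(0,WV)$ and
$$x_{i,n}:=\big(((1+t)i+n)r,\;WU^nq_i\big),\qquad0\le i\le N,\quad n=0,1,2.$$
Let $X$ be the span of these vectors. For $\nu$ in the range fixed in Step 3, prescribe
$$T0:=0,\qquad Tx_{i,\nu}:=x_{i,\nu+1}.$$

For two points $x_{i,\nu}$ and $x_{j,\nu'}$, the first coordinates are translated by the same amount, so (1.1) follows from (3.11) for differences. For $x_{i,\nu}$ and $0$, (3.11) for points gives
$$\|x_{i,\nu}\|^2-\|x_{i,\nu+1}\|^2-\kappa\|x_{i,\nu}-x_{i,\nu+1}\|^2\ge c_0G-(4N+3)r^2-\kappa r^2\ge0.$$
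In particular, coincident points receive the same image. By Lemma 2.2, $T$ extends to $X$ with (1.1) preserved.

By (3.8),
$$T_t(Tx_{i,0})+\zeta_if_0=(1-t)x_{i,1}+tx_{i,2}+\zeta_if_0=x_{i+1,0}.$$
By (3.17),
$$\|x_{N,0}\|-\|x_{0,0}\|\ge Nr-\sqrt{2GN/L}\gtrsim\sqrt{GN}=N^{2/3}P^{-1/6}L^{-1}.$$
The last expression is $N^{7/12}L^{-7/6}$ in case (A) and $N^{2/3}L^{-1}$ in case (B). Since $0<\|f_0\|\le1$, dilating the construction by $1/\|f_0\|$ completes the proof. □

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $e\in H\setminus\{0\}$, and let $\xi_k=\pm k^{-a}$ with independent fair signs. Fix $t\in[0,1)$.*

(1) *If $0<a<7/12$, then almost surely there is a firmly nonexpansive $T:H\to H$ with $T0=0$ that has the following property: for all parameters satisfying Assumption 1 with $\lim t_k=t$, every admissible run of (1.2) with $\varepsilon_k=\xi_ke$ is unbounded.*

(2) *If $t=0$ and $0<a<2/3$, then almost surely there is a nonexpansive $T:H\to H$ with $T0=0$ that has the same property.*

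*Proof.* Apply Lemma 3.4, in case (A) or (B) respectively, to $\zeta_l=N^a\xi_{2N+l}$. Choose $N_1<N_2<\cdots$ so that its conclusion fails for $N_j$ with probability at most $2^{-j}$, and so that
$$2^{-j/2}N_j^{\gamma-a}(\log N_j)^{-2}\to\infty.\tag{3.18}$$
Almost surely, the lemma supplies $X_j$, $f_j$, $T^{(j)}$ and $(x_i^{(j)})$ for all large $j$. For the remaining $j$, take $X_j=\mathbb R$, $f_j=1$ and $T^{(j)}=0$.

The vector $\|e\|\sum_{j\ge1}2^{-j/2}f_j$ of $\bigoplus_jX_j$ has norm $\|e\|$. We may therefore identify $\bigoplus_jX_j$ with a closed subspace of $H$ in such a way that this vector is $e$. Let $\Pi_j$ be the orthogonal projection onto $X_j$, put $\mu_j:=\|e\|2^{-j/2}N_j^{-a}$, and define
$$Tx:=\sum_j\mu_jT^{(j)}(\Pi_jx/\mu_j).$$
The series converges because its terms are orthogonal and have norms at most $\|\Pi_jx\|$. The mapping $T$ fixes $0$, satisfies (1.1) with the required $\kappa$, and commutes with every $\Pi_j$.

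Suppose that an admissible run satisfies $\|u_k\|\le M$ for all $k$. By Lemma 3.1 and Assumption 1, there is $B$ with $\sum_{k=2N}^{3N-1}\|\delta_k\|\le B$ for all $N$. Let $j$ be large and $N=N_j$. The points $\mu_jx_i^{(j)}$ satisfy the recursion
$$y_{i+1}=Sy_i+\xi_{2N+i}\Pi_je,\qquad0\le i<N.$$
The points $\Pi_ju_{2N+i}$ satisfy the same recursion with the additional term $\Pi_j\delta_{2N+i}$. Since $S$ is nonexpansive,
$$\|\Pi_ju_{3N}-\mu_jx_N^{(j)}\|\le\|\Pi_ju_{2N}-\mu_jx_0^{(j)}\|+B.$$
Hence $\mu_j\big(\|x_N^{(j)}\|-\|x_0^{(j)}\|\big)\le2M+B$. For large $j$, this contradicts Lemma 3.4 and (3.18). □

The two lemmas also identify the worst displacement over a finite horizon, up to logarithms.

**Corollary 3.1.** *Let $\zeta_0,\dots,\zeta_{N-1}$ be independent fair signs. Put $\gamma=7/12$ if $0<t<1$, and $\gamma=2/3$ if $t=0$. Let $M_N$ be the supremum of $\|x_N\|$, where*
$$x_0=0,\qquad x_{i+1}=T_t(Tx_i)+\zeta_if,$$
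*over all real Hilbert spaces, unit vectors $f$ and nonexpansive mappings $T$ with $T0=0$. There is $C=C(t)$ such that, with probability tending to one,*
$$N^\gamma(\log N)^{-2}\le M_N\le CN^\gamma(\log N)^3.$$

*Proof.* For the lower bound, add independent auxiliary signs and apply Lemma 3.4 with $\sigma_l=1$. By nonexpansiveness, the distance between the orbit of that lemma and the orbit started at $0$ never exceeds its initial value.

For the upper bound, Lemma 3.2 allows us to assume that every initial segment of $\zeta$ is $N$-regular. Let $R=\max_i\|x_i\|=\|x_n\|$, and suppose that $R\ge N^\gamma L^3$. Sum the inequalities $\|x_{i+1}\|^2\le\|x_i\|^2+2\zeta_i\langle f,x_{i+1}\rangle$ over $i<n$, and apply Lemma 3.3 to $(x_i/R)$. This gives $R^2\lesssim RN^\gamma L^3$. □

**Remark 3.2.** The gap between these exponents and $1/2$ requires both that $T$ be nonlinear and that it be allowed to depend on the errors.

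If $T$ is linear in Corollary 3.1, then $x_N=\sum_i\zeta_iS^{N-1-i}f$. Von Neumann's inequality bounds its norm by $\max_{|z|=1}|\sum_i\zeta_iz^i|$. By [16], this is $O(\sqrt{N\log N})$ with probability tending to one.

Now let $T$, $e$ and $s_k,t_k,\rho_k$ in Theorem 3.1 be fixed in advance, and assume only $a>1/2$. For a run without inertia and with a deterministic starting point, the differences $d_k$ from the proof of that theorem satisfy
$$\mathbb E\big[\|d_{k+1}\|^2\mid\xi_1,\dots,\xi_{k-1}\big]\le\rho_k\|d_k\|^2+k^{-2a}\|e\|^2.$$
By the Robbins–Siegmund theorem [13], almost surely $\|d_k\|$ converges and $\sum_k(1-\rho_k)\|d_k\|^2<\infty$. Hence $d_k\to0$. By Lemma 2.1, every admissible run with the same errors has the same limit. So for $\xi_k=\pm k^{-a}$ with $1/2<a<7/12$, each given mapping yields convergence almost surely, while in the setting of Theorem 3.2 some mapping almost surely yields unbounded iterates.

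## 4. Applications to Monotone Inclusions

Let $\Psi,\Omega:H\to2^H$ be maximal monotone, let $\Phi:H\to H$ be $\lambda$-cocoercive, and consider the problem
$$\text{find }x\in H\text{ such that }0\in\Psi x+\Omega x+\Phi x.\tag{4.1}$$
For $\eta\in(0,2\lambda)$, write $J_{\eta\Psi}=(I+\eta\Psi)^{-1}$ and
$$T:=J_{\eta\Psi}\circ(2J_{\eta\Omega}-I-\eta\Phi\circ J_{\eta\Omega})+I-J_{\eta\Omega}.\tag{4.2}$$
Algorithm 4.1 of [17] is the scheme (1.2) for this mapping.

**Proposition 4.1** ([9]). *The mapping (4.2) is averaged, and the solution set of (4.1) is $J_{\eta\Omega}(F(T))$.*

For this class the critical exponent does not depend on $t$.

**Theorem 4.1.** *Let $\varepsilon_k=\pm k^{-a}e$ with independent fair signs, and let the parameters satisfy Assumption 1.*

(1) *If $a>7/12$, then almost surely the following holds for every solvable problem (4.1) and every $\eta\in(0,2\lambda)$. Each admissible run of (1.2) for the mapping (4.2) converges strongly to $\hat x=P_{F(T)}(0)$, and $J_{\eta\Omega}(w_k)$ converges strongly to the solution $J_{\eta\Omega}(\hat x)$.*

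(2) *Let $0<a<7/12$, $\dim H=\infty$, $e\ne0$ and $\eta>0$. Almost surely there is a maximal monotone $\Psi$ with $0\in\Psi0$ such that, for $\Omega=\Phi=0$, every admissible run is unbounded.*

*Proof.* (1) Proposition 4.1 and Theorem 3.1 give $u_k\to\hat x$. Since $\|w_k-u_k\|=\iota_k\to0$ and $J_{\eta\Omega}$ is continuous, the second assertion follows.

(2) Take the firmly nonexpansive $T$ of Theorem 3.2(1). By Minty's correspondence [2], $\Psi:=\eta^{-1}(T^{-1}-I)$ is maximal monotone and $J_{\eta\Psi}=T$. Also $0\in\Psi0$, because $T0=0$. For $\Omega=\Phi=0$, the mapping (4.2) is $J_{\eta\Psi}$. □

## 5. Conclusion

Under Assumption 1, we have located the limit to which the summability hypothesis of [17] can be relaxed for errors $\pm k^{-a}e$ with random signs, if the conclusion is to hold for all nonexpansive mappings with a fixed point at once. The critical exponent is $7/12$ when the outer relaxation has a positive limit, and $2/3$ when its limit is zero (Theorems 3.1 and 3.2). For three-operator splitting it is $7/12$, and a single resolvent already shows that this cannot be lowered (Theorem 4.1).

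The logarithmic gap in Corollary 3.1 leaves the critical exponents themselves undecided. Our counterexamples use spaces of growing dimension, so they do not determine the threshold in a fixed finite-dimensional space. We also do not know whether $\Psi$ in Theorem 4.1(2) can be a subdifferential.

## References

[1] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A 280 (1975), 1511–1514.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] O.A. Boikanyo, G. Moroşanu, A Proximal Point Algorithm Converging Strongly for General Errors, Optim. Lett. 4 (2010), 635–641.

[4] R.I. Boţ, E.R. Csetnek, D. Meier, Inducing Strong Convergence into the Asymptotic Behaviour of Proximal Splitting Algorithms in Hilbert Spaces, Optim. Methods Softw. 34 (2019), 489–514.

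[5] F. Boukhari, M. Weber, Almost Sure Convergence of Weighted Series of Contractions, Illinois J. Math. 46 (2002), 1–21.

[6] M. Bravo, R. Cominetti, Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds, SIAM J. Control Optim. 62 (2024), 191–219.

[7] R.E. Bruck, On the Almost-Convergence of Iterates of a Nonexpansive Mapping in Hilbert Space and the Structure of the Weak ω-Limit Set, Israel J. Math. 29 (1978), 1–16.

[8] D. Cortild, J. Peypouquet, Krasnoselskii–Mann Iterations: Inertia, Perturbations and Approximation, arXiv:2401.16870 (2024).

[9] D. Davis, W. Yin, A Three-Operator Splitting Scheme and Its Optimization Applications, Set-Valued Var. Anal. 25 (2017), 829–858.

[10] A. Genel, J. Lindenstrauss, An Example Concerning Fixed Points, Israel J. Math. 22 (1975), 81–86.

[11] B. Halpern, Fixed Points of Nonexpanding Maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

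[12] B.K. Le, B.S. Mordukhovich, M.A. Théra, Inexact Proximal Point and Tseng Algorithms with Nonsummable Errors to Solve Monotone Inclusions, arXiv:2606.01536 (2026).

[13] H. Robbins, D. Siegmund, A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications, in: Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.

[14] R.T. Rockafellar, Monotone Operators and the Proximal Point Algorithm, SIAM J. Control Optim. 14 (1976), 877–898.

[15] M. Rudelson, R. Vershynin, Hanson–Wright Inequality and Sub-Gaussian Concentration, Electron. Commun. Probab. 18 (2013), no. 82.

[16] R. Salem, A. Zygmund, Some Properties of Trigonometric Series Whose Terms Have Random Signs, Acta Math. 91 (1954), 245–301.

[17] K. Ungchittrakool, N. Artsawang, Strongly Convergent Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Schemes for Fixed Point and Monotone Inclusion Problems with Applications to Image Restoration, Int. J. Anal. Appl. 23 (2025), 257.

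[18] H.-K. Xu, Iterative Algorithms for Nonlinear Operators, J. Lond. Math. Soc. 66 (2002), 240–256.
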